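# When Spurious Features Reveal the Labels: Sharp Bounds for Random and NTK Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating models memorize parts of their training inputs that are independent of the label. For random features (RF) and neural tangent kernel (NTK) regression, Bombari and Mondelli bounded this memorization, measured by a covariance $\mathcal C$, by $\gamma\sqrt{\mathcal R}$. Here $\mathcal R$ is the generalization error and $\gamma$ the feature alignment. We determine how far this bound can be improved. First, we prove the converse $\mathcal C=\Omega(\mathcal R)$. For isotropic data, $\mathcal C$ lies asymptotically between $\gamma\mathcal R$ and $\gamma\sqrt{\mathcal R}$, both ends are attained, and so is every intermediate exponent. Second, we show that no such bound controls the *spurious accuracy*, the fraction of training labels recovered from the spurious features alone. On a binary task whose test accuracy tends to one, the spurious accuracy equals $\Psi(c\sqrt{dp}/N)+o(1)$, with $N$ samples, input dimension $d$, $p$ parameters, an explicit constant $c$, and $\Psi$ the Gaussian distribution function. Hence, widening the model lowers its generalization error while taking the spurious accuracy from chance to $100\%$.

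## 1 Introduction

A model that fits its training set exactly also fits the parts of each input that are unrelated to the task. The background of a training image can then be enough to make the model output the label of that image [10, 17]. As this is a form of overfitting, one may hope that it disappears once the model generalizes well.

Bombari and Mondelli [4] made this hope quantitative for RF and NTK regression. They split a sample as $z=[x,y]$, where the core feature $x$ determines the label $g$ and the spurious feature $y$ is independent of both. Memorization is the covariance $\mathcal C$ between a training label $g_1$ and the output on $[x,y_1]$, with $x$ resampled. They prove that a *feature alignment* concentrates around a constant $\gamma$. Replacing it by that constant, they obtain, for labels of unit variance,
$$\mathcal C\le\gamma\sqrt{\mathcal R},\tag{1.1}$$
where $\mathcal R$ is the generalization error. They conclude that memorization is proportional to $\mathcal R$, and that a suitable activation reduces it. Their experiments track a second quantity, the *spurious accuracy*. For images, this is the fraction of labels $g_i$ returned by the queries $[0,y_i]$.

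Two questions remain. Inequality (1.1) is one-sided, so it shows neither that memorization occurs nor that the square root is needed. Moreover, a covariance shrinks when the output is scaled down, while an accuracy does not, so it is unclear whether generalization protects the labels at all. We answer both questions.

- We prove the lower bounds $\mathcal C=\Omega(\mathcal R)$ and $\mathcal C=\Omega(d/N)$ for RF and NTK, with general labels and possibly anisotropic data (Theorem 1). The reason is that $\mathcal C$ is governed by the squared norm of the trained parameters (Lemma 4.1).
- For isotropic data and $N\gg d$, we compute $\mathcal C$ and $\mathcal R$ up to a factor $1+o(1)$, also when they vanish (Theorem 2). Neither the exponent nor the constant in (1.1) can be improved, and the best converse is $\mathcal C\ge(\gamma-o(1))\mathcal R$.
- We compute the spurious accuracy on a task that is learned perfectly (Theorems 3 and 4). It tends to $1$ if $p\gg N^2/d$ and to $1/2$ if $p\ll N^2/d$.

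For example, take $N=d^{5/4}$. With $p=d^{11/8}$ parameters, $\mathcal R$ has order $d^{-3/8}$ and the spurious accuracy tends to $1/2$. With $p=d^{7/4}$ and the same data, $\mathcal R$ drops to order $d^{-1/2}$ and the spurious accuracy tends to $1$. Both choices satisfy the scaling assumptions of [4].

## 2 Related work

**Spurious features.** The closest work is [4], whose models and measures of memorization we adopt. It contains no lower bound on $\mathcal C$ and studies the spurious accuracy only numerically. Its sequel [5] characterizes a related covariance when $y$ is correlated with $x$ in the population. That quantity concerns fresh samples, and it is zero in our setting.

**Memorization and privacy.** Generalization is known not to imply privacy for algorithms designed to leak [14, 18], and some tasks force every accurate learner to memorize [6]. Our example concerns the ordinary minimum-norm interpolator, on a task that needs no memorization. Training inputs can be reconstructed by querying a kernel machine [3], or from the span of the training features when $p\gg dN$ and $N=O(d)$ [8]. We recover only labels, but each from the sign of a single output, and with $p\ll dN$ allowed.

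**Random features and neural tangent kernel.** In polynomial regimes, the test error is characterized up to additive errors in [11, 12]. We need relative errors, since our signal vanishes. For RF, these are obtained in [7] under a concentration hypothesis on the kernel eigenfunctions. Our expression for $\mathcal R$ agrees with the formula there, and we derive it without that hypothesis as a by-product. For Gaussian features, [9] describes finite width as noise whose variance is set by the parameter norm. Our Lemma C.2 adapts the kernel concentration of [12], and the use of [2] in Lemma C.1 follows [13].

## 3 Preliminaries

**Notation.** Limits are taken as $d\to\infty$. The activation $\phi$ and the ratio $\alpha=d_y/d\in(0,1)$ are fixed. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\Psi$ for the standard Gaussian distribution function, and $o_{L^2}(\rho)$ for a random variable whose $L^2$ norm is $o(\rho)$.

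**Models.** Let $V\in\mathbb R^{k\times d}$ have i.i.d. rows $v_j\sim\mathcal N(0,I/d)$. The feature maps are
$$\varphi_{\rm RF}(z)=\frac{\phi(Vz)}{\sqrt k}\quad(p=k),\qquad \varphi_{\rm NTK}(z)=\frac{z\otimes\phi'(Vz)}{\sqrt{kd}}\quad(p=kd).$$
For RF, let $m_l$ and $\tilde m_l$ be the $l$-th coefficients of $\phi(t)$ and $\phi(\sqrt\alpha\,t)$ in the orthonormal Hermite basis. For NTK, let them be the $(l-1)$-th coefficients of $\phi'(t)$ and $\sqrt\alpha\,\phi'(\sqrt\alpha\,t)$, with $m_0=\tilde m_0=0$. In both cases, set
$$\kappa=\sum_{l\ge0}m_l^2,\quad \nu=\sum_{l\ge2}m_l^2,\quad \nu_\alpha=\sum_{l\ge2}m_l^2\alpha^l,\quad \tilde\nu=\sum_{l\ge2}\tilde m_l^2,\quad \omega=\sum_{l\ge2}m_l\tilde m_l\alpha^{l/2}.$$

**Setting.** The samples $(z_i,g_i)$, $i\le N$, are i.i.d., with $z_i=[x_i,y_i]\in\mathbb R^{d_x}\times\mathbb R^{d_y}$. The rows of $Z$, $G$ and $\Phi$ are the inputs, labels and features, and $K=\Phi\Phi^\top$. Gradient descent on the square loss, started at zero, converges to
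$$f(z)=\varphi(z)^\top\theta^*,\qquad\theta^*=\Phi^\top a,\qquad a=K^{-1}G.$$
So that expectations exist, we set $a=0$ outside the event $\mathcal G=\{\lambda_{\min}(K)\ge\nu/2\}$, which holds w.o.p. (Lemma C.3). The model $f_{-1}$, with parameters $\theta^*_{-1}$, is trained in the same way without the first sample.

**Assumption 1 (Data distribution).** The pair $(x,g)$ is independent of $y$. The vectors $x,y$ are centered, with $\|x\|^2=d_x$ and $\|y\|^2=d_y$. Each is Lipschitz concentrated: every 1-Lipschitz function of it deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. Finally, $\mathbb Eg=0$, $\mathbb Eg^2=1$ and $\mathbb Eg^4=O(1)$.

**Assumption 2 (Over-parameterization).** For a sufficiently large absolute constant $C_0$,
$$d\le N,\qquad N\log^{C_0}d\le\min(p,d^2),\qquad p\le d^{O(1)}.$$

**Assumption 3 (Activation function).** The function $\phi$ is Lipschitz and not affine. For NTK, $\phi'$ is also Lipschitz.

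The conditions on the inputs are those of [4]. Compared with [4], we add centered labels, zero initialization, $N\ge d$ for RF, a bounded $\phi'$ for NTK, and a larger power of the logarithm. We allow any larger polynomial width.

**Memorization of spurious features.** Let $z_1^s=[x,y_1]$ with $x$ an independent copy of $x_1$, and let $S_1=g_1-f_{-1}(z_1)$. The two quantities in (1.1), averaged over the weights and the other samples, are
$$\mathcal C=\mathbb E[f(z_1^s)\,g_1],\qquad\mathcal R=\mathbb E[S_1^2].$$
For $z=[x,y]$, write $z^0=[0,y]$. If $\phi$ is odd, let $\hat g_i=f(z_i^0)$. Otherwise, erasing the core may shift all outputs by a common offset, and we let $\hat g_i=f(z_i^0)-\frac1N\sum_{i'}f(z_{i'}^0)$. For labels in $\{\pm1\}$, the *spurious accuracy* is
$$\mathcal A=\mathbb P(\operatorname{sign}\hat g_1=g_1).$$

## 4 Memorization and generalization error

Let $P$ project onto the span of the training features, and $P_{-i}$ onto the span of all but the $i$-th. Put
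$$s_i=\|P_{-i}^\perp\varphi(z_i)\|^2,\qquad n_1=\varphi(z_1^s)^\top P_{-1}^\perp\varphi(z_1).$$
The feature alignment of [4] is $n_1/s_1$. On $\mathcal G$, the vector $P_{-1}\theta^*$ interpolates the other samples and lies in the span of their features, so it equals $\theta_{-1}^*$. Thus $\theta^*-\theta^*_{-1}=a_1P_{-1}^\perp\varphi(z_1)$, and
$$S_1=s_1a_1,\qquad f(z_1^s)=f_{-1}(z_1^s)+n_1a_1.\tag{4.1}$$
This is a form of Lemma 4.1 of [4], where it is followed by the Cauchy–Schwarz inequality. We instead average over the samples and use $\sum_ia_ig_i=\|\theta^*\|^2$.

**Lemma 4.1.** *Let Assumption 1 hold and $N\le d^{O(1)}$. Let $\varphi$ be any random feature map on the ball of radius $\sqrt d$, independent of the data, such that $\sup_z\|\varphi(z)\|$ has polynomially bounded moments of every order. Suppose that w.o.p. $\varphi$ is $\delta$-Lipschitz, $\sup_z\|\varphi(z)\|=O(1)$, and $\mathcal G$ holds for a constant $\nu>0$. Define*
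$$\bar n=\mathbb E_y\|P^\perp\mathbb E_x\varphi([x,y])\|^2,\qquad\mathcal M=\mathbb E\|\theta^*\|^2/N.$$
*Then, up to a negligible term,*
$$\Big|\mathcal C-\tfrac1N\mathbb E\big[\bar n\,\|\theta^*\|^2\big]\Big|\le C(\delta+N^{-1/4})\sqrt{\mathcal M}.$$

Thus $\mathcal C$ is determined by $G^\top K^{-1}G$, while $\mathcal R$ is determined by $\|a\|^2=G^\top K^{-2}G$. A lower bound on $\lambda_{\min}(K)$ compares the two.

**Theorem 1.** *Let Assumptions 1–3 hold. Then, for both RF and NTK,*
$$\mathcal C\ge\Big(\frac{\nu\,\nu_\alpha}{\kappa^2}-o(1)\Big)\mathcal R\qquad\text{and}\qquad\mathcal C=\Omega(d/N).$$

One more assumption gives exact constants.

**Assumption 4 (Isotropy and sample size).** $\mathbb E[zz^\top]=I$, $m_1\ne0$, and $N\ge d\log^{C_0}d$.

Under this assumption, the feature alignment tends to $\gamma:=\nu_\alpha/\nu$ (Lemma C.3). For NTK, this is the constant $\gamma_{\rm NTK}$ of [4]. Let
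$$\lambda=\nu/m_1^2,\qquad u=\mathbb E[gz],\qquad g^\perp=g-u^\top z,\qquad\sigma^2=\mathbb E(g^\perp)^2=1-\|u\|^2.$$
The labels, and hence $\sigma$, may depend on $d$.

**Theorem 2.** *Let Assumptions 1–4 hold. Then, for both RF and NTK,*
$$\mathcal C=(1+o(1))\,\gamma\Big(\sigma^2+\|u\|^2\frac{\lambda d}N\Big),\qquad\mathcal R=(1+o(1))\,\rho^2,$$
*where*
$$\rho^2:=\sigma^2+\|u\|^2\Big(\frac{\lambda^2d^2}{N^2}+\frac{\lambda d}p\Big).$$

Since $d^2/N^2+d/p=o(d/N)$ and $\sigma^2+\|u\|^2=1$, it follows that
$$(\gamma-o(1))\,\mathcal R\le\mathcal C\le(\gamma+o(1))\sqrt{\mathcal R}.\tag{4.2}$$
The left inequality is an asymptotic equality exactly when $\sigma^2\gg d/N$. This is the range in which the proportionality suggested in [4] holds with constant $\gamma$. The right inequality is an asymptotic equality when $\sigma=0$ and $p\gg N^2/d$. For $t\in[1/2,1)$, taking $\sigma=0$, $N=d^{1+t/2}$ and $p=d^{3/2}$ gives $\mathcal C=\Theta(\mathcal R^t)$ with $\mathcal R\to0$.

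The accuracy requires the output itself, including the noise caused by finite width. For RF, let $\psi(t)=\phi(t)-m_0-m_1t$ and $\tilde\psi(t)=\phi(\sqrt\alpha\,t)-\tilde m_0-\tilde m_1t$, and define
$$\xi(z)=\frac d{km_1}\sum_{j=1}^k\psi(v_j^\top z)\,u^\top v_j,\qquad\xi^0(z)=\frac d{km_1}\sum_{j=1}^k\tilde\psi\Big(\frac{v_j^\top z^0}{\sqrt\alpha}\Big)u^\top v_j.$$
For NTK, define
$$\xi(z)=\frac{u^\top z}{km_1}\sum_{j=1}^k\big(\phi'(v_j^\top z)-m_1\big),\qquad\xi^0(z)=0.$$

**Proposition 4.2.** *Let Assumptions 1–4 hold. Then*
$$S_1=g_1^\perp+\frac{\lambda d}Nu^\top z_1-\xi(z_1)+o_{L^2}(\rho),\qquad\hat g_1=\frac\omega\nu S_1+\xi^0(z_1)+o_{L^2}(\rho).$$
*Moreover, $\mathbb E\xi(z_1)^2=(1+o(1))\lambda\|u\|^2d/p$ and $\mathbb E\xi^0(z_1)^2=O(\|u\|^2d/p)$.*

## 5 Main result for random features

We use the following *coordinate task*. The label $g$ is uniform on $\{\pm1\}$ and $x=[g,x']$. The vectors $x'$ and $y$ are uniform on the spheres of radius $\sqrt{d_x-1}$ and $\sqrt{d_y}$, and $g,x',y$ are independent. These data are isotropic and satisfy Assumption 1, with $\sigma=0$. By Theorem 2,
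$$\mathcal R=(1+o(1))\,\frac{\lambda^2d^2}{N^2}\Big(1+\frac{N^2}{\lambda dp}\Big)\to0,\tag{5.1}$$
so the test accuracy tends to one.

**Theorem 3.** *Consider the RF model on the coordinate task. Let Assumptions 2–4 hold, and let $\omega>0$. Then*
$$\mathcal A=\Psi\Big(\frac{\omega}{\sqrt{\nu\tilde\nu-\omega^2}}\cdot\frac{\sqrt{\lambda dp}}N\Big)+o(1).$$

The denominator is positive, since $\omega^2\le\alpha^2\nu\tilde\nu$. The condition $\omega>0$ holds for ReLU, where $\tilde m_l=\sqrt\alpha\,m_l$. In both models, it also holds for the odd activations $\phi_r(t)=t+\sin(rt)/r$, because the signs of the Hermite coefficients of $\sin(rt)$ and $\cos(rt)$ do not depend on $r>0$.

The same ratio $N^2/(\lambda dp)$ appears in (5.1) and in Theorem 3. Therefore, *the queries reveal almost all training labels exactly when the model is wide enough that, to leading order, more width no longer lowers its test error.* The covariance does not detect this transition, since $\mathcal C=(1+o(1))\gamma\lambda d/N$ at every width.

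**Proof sketch.** The main work is Proposition 4.2, proved in Appendix E.

*Step 1: An approximate solution.* We choose a vector $b$ on which the affine part of the infinite-width kernel returns $Zu$ exactly. To leading order, $b=\frac d{m_1^2N}Zu$. On the coordinate task, this is a small multiple of the label vector.

*Step 2: The effect of finite width.* We write $a=b+K^{-1}(G-Kb)$. As $b$ does not depend on $V$, the residual $G-Kb$ is an average over independent neurons, and its typical entries are $O(\rho)$. An $o(1)$ approximation of $K^{-1}$ in operator norm then gives $a$ with a small *relative* error.

*Step 3: Transfer to the queries.* We approximate in the same way the matrix that maps training labels to spurious outputs. This leaves a signal of order $d/N$ and an asymptotically Gaussian noise of order $\sqrt{d/p}$.

## 6 Main result for NTK features

**Theorem 4.** *Consider the NTK model on the coordinate task. Let Assumptions 2–4 hold, and let $\omega>0$. Then*
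$$\mathcal A=\Psi\Big(\frac{\sqrt{\lambda dp}}N\Big)+o(1),\qquad\lambda=\frac{\operatorname{Var}\phi'(\zeta)}{(\mathbb E\phi'(\zeta))^2},\quad\zeta\sim\mathcal N(0,1).$$

This expression involves neither $\alpha$ nor the feature alignment. For the activations $\phi_r$, we have $\nu_\alpha=\alpha e^{-r^2}(\cosh(\alpha r^2)-1)$. As $r\to\infty$, this tends to $0$, while $\nu\to1/2$ and $\lambda\to1/2$. Thus $\gamma$ can be made an arbitrarily small constant without moving the threshold.

**Proof sketch.** Here $\xi^0=0$, so $\hat g_1$ is asymptotically a positive multiple of $S_1$. The multiple rescales signal and noise alike and does not affect the sign.

**Discussion.** The effect is not due to the query $[0,y_1]$ lying outside the data distribution. Take the coordinate task with $p\gg N^2/d$, and let $y'$ be a fresh spurious feature. By Proposition 4.2, for an independent input $z$,
$$f_{-1}(z)=(1-\lambda d/N)\,u^\top z+o_{L^2}(d/N).$$
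The same holds for $f$, by using $N+1$ samples. Then (4.1) and Lemma C.3 give
$$f([x,y_1])-f([x,y'])=\gamma\frac{\lambda d}N\,g_1+o_{L^2}(d/N).$$
Two in-distribution queries therefore recover $g_1$ with probability tending to one, whatever the sign of $\omega$. The first query alone does not, because its sign follows the label of $x$.

Nor is the effect due to linear labels. If $\sigma$ is bounded away from zero, Proposition 4.2 gives $\hat g_1=\frac\omega\nu g_1^\perp+o_{L^2}(1)$ and $f_{-1}(z)=u^\top z+o_{L^2}(1)$. For $\omega>0$, this has two consequences, valid for both models throughout the range of Assumptions 2 and 4.

- Flip each label of the coordinate task with a fixed probability $\varepsilon\in(0,1/2)$. Then $g\,g^\perp\ge2\varepsilon$, so $\mathcal A\to1$ on both sides of the threshold.
- Let $x,y$ be uniform on their spheres, and let $g$ be the sign of the first coordinate of $x$. Then $\|u\|\to\sqrt{2/\pi}$, the test accuracy tends to one, and $\mathcal A\to2\Psi(\sqrt{\pi/2})-1\approx0.79$. This limit is the same for every $\alpha$ and every such activation.

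## 7 Conclusions

For isotropic data with $d\ll N\ll\min(p,d^2)$, the inequalities (4.2) are the best possible relation between the memorization covariance and the generalization error. The covariance vanishes with the error, but the labels can remain almost entirely readable, and increasing the width can improve generalization and label recovery together.

Our results are asymptotic and do not cover $N\gtrsim d^2$ or feature learning. The limit $\mathcal A\to1/2$ for $p\ll N^2/d$ concerns the query $[0,y_i]$ and is not a privacy guarantee. Whether other queries succeed in that range is left open.

## References

[1] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

[2] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011. arXiv:0904.4723.

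[3] D. Barzilai et al. Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019.

[4] S. Bombari, M. Mondelli. How spurious features are memorized: Precise analysis for random and NTK features. arXiv:2305.12100.

[5] S. Bombari, M. Mondelli. Spurious correlations in high dimensional regression: The roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347.

[6] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

[7] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[8] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

[9] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

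[10] K. Leino, M. Fredrikson. Stolen memories: Leveraging model memorization for calibrated white-box membership inference. *USENIX Security*, 2020.

[11] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

[12] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Ann. Statist.*, 2022.

[13] M. Soltanolkotabi, A. Javanmard, J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2019.

[14] C. Song, T. Ristenpart, V. Shmatikov. Machine learning models that remember too much. *CCS*, 2017.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

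[17] Y.-Y. Yang, C.-N. Chou, K. Chaudhuri. Understanding rare spurious correlations in neural networks. arXiv:2202.05189.

[18] S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. *CSF*, 2018.

## A Additional notation and known results

For matrices, $\|\cdot\|$, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. We write $\circ$ for the entrywise product, and $B\sim B'$ if $(1-o(1))B'\preceq B\preceq(1+o(1))B'$. The symbol $\tilde O$ hides a fixed power of $\log d$ that does not depend on $C_0$. A subscript $\infty$ on a kernel matrix denotes its expectation over $V$.

The quantities in our statements are at most quadratic in the labels, with coefficients whose moments are polynomially bounded. By Hölder's inequality, discarding an event of negligible probability changes their expectations negligibly. We do this without further mention.

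We use the following known facts.

**(F1)** A concatenation of a fixed number of independent Lipschitz concentrated vectors is Lipschitz concentrated [4, Lemma C.2]. If centered, it is sub-Gaussian.

**(F2)** An $n\times d$ matrix $B$ with i.i.d. sub-Gaussian rows has $\|B\|=O(\sqrt n+\sqrt d)$ w.o.p. If the rows have second moment $I$ and $n/d\to\infty$, then $B^\top B/n=I+o(1)$ w.o.p. [16, Theorem 5.39 and Remark 5.40].

**(F3)** If $z$ is centered and Lipschitz concentrated, then $z^\top Bz-\mathbb E z^\top Bz$ has sub-exponential norm $O(\|B\|_F)$ [1].

**(F4)** Let $W_1,\dots,W_n\in\mathbb R^D$, $n\le D$, be independent and centered, with all one-dimensional marginals of sub-exponential norm $O(1)$. Suppose $|\|W_i\|^2/D-1|\le\eta\le1/4$. With probability at least $1-Ce^{-c\sqrt n}$, their Gram matrix divided by $D$ is within $C\sqrt{n/D}\log(eD/n)+2\eta$ of $I$ [2, Theorem 3.3].

**(F5)** Let $B_1,\dots,B_k$ be i.i.d. $n\times n$ matrices with $0\preceq B_j\preceq LI$ and $\mathbb EB_j\preceq I$. For $t\le1$, matrix Bernstein [15, Theorem 1.4] gives $\mathbb P(\|\frac1k\sum_jB_j-\mathbb EB_1\|>t)\le2ne^{-ckt^2/L}$.

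**(F6)** If $\Gamma\succeq0$ has unit diagonal, then $\|\Gamma\circ B\|\le\|B\|$ (Schur's inequality).

Let $Y$ and $Z^0$ have rows $y_i$ and $z_i^0$. Put $\Gamma=ZZ^\top/d$, $\Gamma_Y=YY^\top/d_y$, $K^0_{ii'}=\varphi(z_i^0)^\top\varphi(z_{i'})$ and $K^{00}_{ii'}=\varphi(z_i^0)^\top\varphi(z_{i'}^0)$. The Hermite polynomials satisfy $\mathbb E[h_l(\zeta)h_{l'}(\zeta')]=\delta_{ll'}t^l$ for standard Gaussians with correlation $t$. In both models, this gives
$$K_\infty=\sum_lm_l^2\,\Gamma^{\circ l},\qquad K^0_\infty=\sum_lm_l\tilde m_l\alpha^{l/2}\,\Gamma_Y^{\circ l},\qquad K_\infty^{00}=\sum_l\tilde m_l^2\,\Gamma_Y^{\circ l}.\tag{A.1}$$

## B Proof of Lemma 4.1

We may assume that $\varphi$ is bounded and $\delta$-Lipschitz. The label $g_1$ is centered and independent of $f_{-1}(z_1^s)$. By (4.1), $\mathcal C=\mathbb E[n_1a_1g_1]$ up to a negligible term.

Define $\bar n_{-i}$ like $\bar n$, with $P_{-i}$ in place of $P$. Given $\varphi$ and the other samples, $n_1$ is an $O(\delta)$-Lipschitz function of $(x,x_1,y_1)$ with mean $\bar n_{-1}$. It extends to the whole space with the same Lipschitz constant. By (F1), $\|n_1-\bar n_{-1}\|_{L^4}=O(\delta)$.

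On $\mathcal G$, let $t_i$ be $\sqrt{s_i}$ times the $i$-th column of $\Phi^\top K^{-1}$. This is a unit vector in the row span of $\Phi$, orthogonal to all rows but the $i$-th. Hence $P-P_{-i}=t_it_i^\top$, and
$$\sum_it_it_i^\top\preceq(\max_is_i)\,\Phi^\top K^{-2}\Phi\preceq CI.$$
The numbers $\bar n_{-i}-\bar n=\mathbb E_y(t_i^\top\mathbb E_x\varphi([x,y]))^2$ are therefore nonnegative and have sum $O(1)$. By exchangeability, $\|(\bar n_{-1}-\bar n)1_{\mathcal G}\|_{L^4}=O(N^{-1/4})$.

Since $\|\theta^*\|^2=a^\top Ka$, we have $\mathbb Ea_1^2=\mathbb E\|a\|^2/N\le2\mathcal M/\nu$. Hölder's inequality gives
$$|\mathbb E[(n_1-\bar n)a_1g_1]|\le C(\delta+N^{-1/4})\sqrt{\mathcal M}.$$
Finally, $\bar n$ is symmetric in the samples, so $\mathbb E[\bar na_1g_1]=\mathbb E[\bar n\,a^\top G]/N=\mathbb E[\bar n\|\theta^*\|^2]/N$. ∎

## C Useful lemmas

Assumptions 1–3 hold in this appendix. Let $\Sigma=\mathbb E[zz^\top]$ and $w(z)=z^\top\Sigma z/(d\|\Sigma\|_F)$. As $\|\Sigma\|=O(1)$ and $\|\Sigma\|_F\ge\sqrt d$, we have $0\le w(z)\le C/\sqrt d$. For isotropic data, $w(z)=1/\sqrt d$.

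**Lemma C.1.** *Let $w=(w(z_i))_{i\le N}$. W.o.p.,*
$$\|\Gamma\|=O(N/d),\qquad\Gamma^{\circ2}=I+ww^\top+o(1),\qquad\sup_{l\ge3}\|\Gamma^{\circ l}-I\|=o(1).$$
*The analogous statement holds for $\Gamma_Y$.*

*Proof.* The first claim is (F2). Let $W_i\in\mathbb R^{d^2}$ be the component of $z_iz_i^\top$ orthogonal to $\Sigma$ in the Frobenius inner product. It is centered, and it is sub-exponential by (F3). Also, $\langle W_i,W_{i'}\rangle/d^2=\Gamma_{ii'}^2-w_iw_{i'}$. Applying (F4) with $\eta=O(1/d)$ gives the second claim. By (F6),
$$\Gamma^{\circ3}-I=\Gamma\circ(\Gamma^{\circ2}-I)=\operatorname{diag}(w)\,\Gamma\operatorname{diag}(w)+o(1)=O(N/d^2)+o(1).$$
For $l>3$, apply (F6) to $\Gamma^{\circ l}-I=\Gamma^{\circ(l-3)}\circ(\Gamma^{\circ3}-I)$. ∎

**Lemma C.2.** *Fix at most $2N$ points of norm at most $\sqrt d$, forming a matrix $\tilde Z$ with $\|\tilde Z\|=O(\sqrt N)$. Let $\mathbb K$ be their kernel matrix and $\|b\|_*^2=b^\top(\mathbb K_\infty+I)b$. W.o.p. over $V$, simultaneously for all $b,b'$,*
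$$|b^\top(\mathbb K-\mathbb K_\infty)b'|\le\tilde O(\sqrt{N/p})\,\|b\|_*\|b'\|_*.$$

*Proof.* We have $\mathbb K=\frac1k\sum_jH(v_j)H(v_j)^\top$, where $H(v)=\phi(\tilde Zv)$ for RF and $H(v)=\operatorname{diag}(\phi'(\tilde Zv))\tilde Z/\sqrt d$ for NTK. W.o.p. every entry of $\tilde Zv$ is at most $\log d$ in absolute value, and then
$$\|H(v)\|^2\le L:=C(Nk/p)\log^2d.\tag{C.1}$$
Put $T=(\mathbb K_\infty+I)^{-1/2}$. Apply (F5) to $B_j=TH(v_j)H(v_j)^\top T\,1\{\|H(v_j)\|^2\le L\}$, with $t=\sqrt{L/k}\,\log d$. The truncation changes the mean negligibly, and w.o.p. it changes no summand. ∎

**Lemma C.3.** *W.o.p.,*
$$\lambda_{\min}(K)\ge\nu-o(1),\qquad s_1\le\kappa+o(1),\qquad\min(n_1,\bar n)\ge\nu_\alpha-o(1).$$
*Under Assumption 4, w.o.p. $s_1=\nu+o(1)$, $n_1=\nu_\alpha+o(1)$ and $\bar n=\nu_\alpha+o(1)$.*

*Proof.* Let $\mathbb K$ be the kernel matrix of $z_1^s,z_1,z_2,\dots,z_N$. Let $U$ have as rows the values at these points of
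$$q(z)=\big(m_0,\ m_1z/\sqrt d,\ m_2w(z)\big).$$
Removing either of the first two points leaves an i.i.d. sample, to which (A.1) and Lemma C.1 apply. For the one remaining entry, $z_1^\top z_1^s/d=\alpha+o(1)$ w.o.p. Hence $\mathbb K_\infty=\bar{\mathbb K}+o(1)$, where
$$\bar{\mathbb K}=UU^\top+\operatorname{diag}(B,\nu I),\qquad B=\begin{pmatrix}\nu&\nu_\alpha\\ \nu_\alpha&\nu\end{pmatrix}\succeq(1-\alpha^2)\nu I.$$
Here $\nu>0$ because $\phi$ is not affine. Lemma C.2 now gives $\mathbb K\sim\bar{\mathbb K}$, and in particular the bound on $\lambda_{\min}(K)$.

Take Schur complements onto the first two coordinates, an operation that preserves $\preceq$. For $\mathbb K$, the result is the Gram matrix of $P_{-1}^\perp\varphi(z_1^s)$ and $P_{-1}^\perp\varphi(z_1)$. For $\bar{\mathbb K}$, it is $B$ plus the matrix with entries $q(z)^\top Rq(z')$, $z,z'\in\{z_1^s,z_1\}$. Here
$$R=\nu(\nu I+U_{-1}^\top U_{-1})^{-1},\qquad0\preceq R\preceq I,$$
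and $U_{-1}$ consists of the last $N-1$ rows of $U$. Since $\|q(z)\|^2=m_0^2+m_1^2+o(1)$, these entries are bounded, and
$$s_1=\nu+q(z_1)^\top Rq(z_1)+o(1),\qquad n_1=\nu_\alpha+q(z_1^s)^\top Rq(z_1)+o(1).$$
The bound on $s_1$ follows.

Let $q_y=(m_0,m_1z_1^0/\sqrt d,0)$. The vectors $x,x_1$ are sub-Gaussian, and independent of each other and of $(R,y_1)$. So w.o.p. the terms involving them are $\tilde O(d^{-1/2})$, and $q(z_1^s)^\top Rq(z_1)=q_y^\top Rq_y+o(1)\ge-o(1)$.

Under Assumption 4, $q(z)$ is a linear function of $(1,z)$. By (F2), for $z\in\{z_1,z_1^s\}$ we can write $q(z)=U_{-1}^\top c$ with $\|c\|^2=O(d/N)$. Then $q(z)^\top Rq(z)\le\nu\|c\|^2=o(1)$, which gives the limits of $s_1$ and $n_1$.

Finally, $\bar n$ is the conditional mean of the analogue of $n_1$ for an additional, $(N+1)$-th sample. By Markov's inequality, w.o.p. the estimates above fail for that sample with conditional probability at most $1/d$. Moreover, $\sup_{\|z\|\le\sqrt d}\|\varphi(z)\|=O(1)$ w.o.p., by (F2) for RF and because $\phi'$ is bounded for NTK. The estimates therefore pass to $\bar n$. ∎

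## D Proofs for the covariance

**Proof of Theorem 1.** On $\mathcal G$, we have $\|G\|^2=\theta^{*\top}\Phi^\top G$. By Cauchy–Schwarz,
$$(N-o(1))^2\le N\mathcal M\;\mathbb E[G^\top K_\infty G].$$
Lemma C.1 gives $K_\infty\preceq m_0^2\mathbf 1\mathbf 1^\top+O(N/d)I$ w.o.p., and $\mathbb E(\mathbf 1^\top G)^2=N$. The last expectation in the display is thus $O(N^2/d)$, and $\mathcal M=\Omega(d/N)$.

By (F2), $\|V\|=O(1+\sqrt{k/d})$ w.o.p. Both feature maps then satisfy the hypotheses of Lemma 4.1 with $\delta^2=O(1/d+1/k)=O(1/d+d/p)$. Assumption 2 gives $\delta^2+N^{-1/2}=o(d/N)=o(\mathcal M)$. Consequently,
$$\mathcal C=\tfrac1N\mathbb E[\bar n\|\theta^*\|^2]+o(\mathcal M).\tag{D.1}$$
By Lemma C.3, $\mathcal C\ge(\nu_\alpha-o(1))\mathcal M$. By the same lemma and (4.1), up to negligible terms,
$$\mathcal R\le(\kappa^2+o(1))\,\mathbb E\|a\|^2/N\le(\kappa^2/\nu+o(1))\,\mathcal M.$$
Both claims follow. ∎

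**The isotropic kernel.** From now on, Assumption 4 holds. Let $\kappa_0=m_0^2+m_2^2/d$. If $\kappa_0>0$, set
$$X=[\mathbf 1,Z],\qquad D=\operatorname{diag}(\kappa_0,m_1^2/d,\dots,m_1^2/d),\qquad\beta=(0,u).$$
If $\kappa_0=0$, omit the first coordinate from all three. In either case, $\|D^{-1}\|=O(d)$ and $G=X\beta+G^\perp$, where $G^\perp=(g_i^\perp)_i$. By (F2), $[\mathbf 1,Z]^\top[\mathbf 1,Z]/N=I+o(1)$ w.o.p. Expectations below are restricted to this event and to those of Appendix C.

Let $X^+=(X^\top X)^{-1}X^\top$ and $Q=I-XX^+$, and let $\Pi$ project onto the column span of $[\mathbf 1,Z]$. Lemmas C.1 and C.2 give
$$K_\infty=\bar K+o(1),\qquad K\sim\bar K,\qquad\bar K:=XDX^\top+\nu I.\tag{D.2}$$
Inverting separately on the range of $X$ and on its complement,
$$\bar K^{-1}=Q/\nu+X^{+\top}\big(D+\nu(X^\top X)^{-1}\big)^{-1}X^+.\tag{D.3}$$
The last term is $O(d/N)$, so
$$K^{-1}=Q/\nu+o(1).\tag{D.4}$$
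The vectors $g_i^\perp(1,z_i)$ are i.i.d. and centered. Therefore,
$$\mathbb E\|[\mathbf 1,Z]^\top G^\perp\|^2\le N(d+1)\sigma^2,\qquad\mathbb E\|\Pi G^\perp\|^2=O(d\sigma^2).\tag{D.5}$$

**Proof of the formula for $\mathcal C$ in Theorem 2.** Since $D+\nu(X^\top X)^{-1}\sim D$, equations (D.2) and (D.3) give
$$\|\theta^*\|^2=(1+o(1))\Big(\|QG^\perp\|^2/\nu+\|D^{-1/2}(\beta+X^+G^\perp)\|^2\Big).$$
By (D.5), $\mathbb E\|QG^\perp\|^2=(1+o(1))N\sigma^2$ up to a negligible term, and $\mathbb E\|D^{-1/2}X^+G^\perp\|^2=O(d^2\sigma^2/N)=o(N\sigma^2)$. Also, $\|D^{-1/2}\beta\|^2=d\|u\|^2/m_1^2$. Hence
$$\nu\mathcal M=(1+o(1))(\sigma^2+\lambda\|u\|^2d/N).$$
Equation (D.1) and Lemma C.3 give $\mathcal C=(\nu_\alpha+o(1))\mathcal M$. ∎

## E Proofs for the spurious accuracy

For random vectors in $\mathbb R^N$, write $W\approx W'$ if $\mathbb E\|W-W'\|^2=o(N\rho^2)$. Negligible terms do not affect this relation, since $\rho=\Omega(d/N)$.

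Let $J=I$ if $\phi$ is odd, and $J=I-\mathbf 1\mathbf 1^\top/N$ otherwise. Then $\hat G:=(\hat g_i)_i=JK^0a$. Put $\tau=\tilde m_1/(m_1\sqrt\alpha)$ and $X^0=\tau J[0,Z^0]$, omitting the first column if $\kappa_0=0$. Since $\mathbb E[gy]=0$, we have $Z^0u=0$ and $X^0\beta=0$.

If $\phi$ is odd, then $m_l=\tilde m_l=0$ for even $l$. Otherwise, $J\mathbf 1=0$. In both cases, (A.1) and Lemma C.1 give
$$JK_\infty^0=X^0DX^\top+\omega J+o(1),\qquad JK^{00}_\infty J=X^0DX^{0\top}+\tilde\nu J+o(1).\tag{E.1}$$

**Lemma E.1.** *W.o.p., $JK^0K^{-1}=A+o(1)$, where $A=X^0X^++\frac\omega\nu JQ$.*

*Proof.* Note that $\|A\|=O(1)$ and $AX=X^0$. Let $\mathbb K$ be the kernel matrix of $z_1,\dots,z_N,z_1^0,\dots,z_N^0$. For unit vectors $c,c'\in\mathbb R^N$, set $b_1=(-A^\top c,Jc)$ and $b_2=(K^{-1}c',0)$. Then
$$b_1^\top\mathbb Kb_2=c^\top(JK^0K^{-1}-A)c'.$$
By (D.2) and (E.1),
$$\|b_1\|_*^2=c^\top(AX-X^0)D(AX-X^0)^\top c+O(1)=O(1).$$
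Also, $\|b_2\|_*=O(1)$ because $K_\infty+I\preceq CK$. Lemma C.2 lets us replace $\mathbb K$ by $\mathbb K_\infty$ at a cost $o(1)$, uniformly in $c,c'$. Using (D.4),
$$b_1^\top\mathbb K_\infty b_2=c^\top(\omega J-\nu A+o(1))K^{-1}c'=\tfrac1\nu c^\top(\omega J-\nu A)Qc'+o(1).$$
Finally, $(\omega J-\nu A)Q=0$. ∎

Define $b=X^{+\top}D^{-1}\beta$, which does not depend on $V$. It satisfies
$$DX^\top b=\beta,\qquad\kappa_0\mathbf 1^\top b=0,\qquad b\approx\frac d{m_1^2N}X\beta,\qquad\|b\|^2=O(N\rho^2).\tag{E.2}$$
Let $e=(K-K_\infty)b$ and $e^0=(K^0-K_\infty^0)b$. We also write $\xi,\xi^0$ for the vectors $(\xi(z_i))_i$ and $(\xi^0(z_i))_i$.

**Lemma E.2.** *There is a random vector $t$ with $\mathbb E\|t\|^2=O(\rho^2)$ such that $e\approx Xt+\xi$ and $Je^0\approx X^0t+J\xi^0$.*

*Proof.* Take $H(v)$ as in Lemma C.2, for the $2N$ points of Lemma E.1, and put $h(v)=H(v)^\top(b,0)$. Then
$$(e,e^0)=\frac1k\sum_j\big(H(v_j)h(v_j)-\mathbb E_v[H(v)h(v)]\big).$$
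Write $h=h_*+h'$, where $h_*$ comes from the affine part of $\phi$. By (E.2),
$$h_*(v)=\frac d{m_1}u^\top v\quad\text{(RF)},\qquad h_*(v)=\frac{\sqrt d}{m_1}u\quad\text{(NTK)}.$$
In both cases,
$$\mathbb E_v\|h'(v)\|^2=b^\top\Big(\sum_{l\ge2}m_l^2\Gamma^{\circ l}\Big)b=O(\|b\|^2),$$
by Lemma C.1 and $m_2\mathbf 1^\top b=0$. By independence of the neurons and (C.1), the contribution of $h'$ to $(e,e^0)$ has second moment $\tilde O(N/p)\|b\|^2=o(N\rho^2)$.

For NTK, the contribution of $h_*$ is exactly $(\xi,0)$, since $Z^0u=0$. We take $t=0$.

For RF, split $\phi(Zv)$ and $\phi(Z^0v)$ into constant, linear and higher Hermite components. The contribution of $h_*$ to $e$ is $t_0\mathbf 1+Zt_1+\xi$, and its contribution to $Je^0$ is $\tau JZ^0t_1+J\xi^0$, where
$$t_0=\frac{m_0d}{m_1k}\sum_ju^\top v_j,\qquad t_1=\Big(\frac dkV^\top V-I\Big)u.$$
Both have second moment $O(d\|u\|^2/k)$. Take $t=(t_0,t_1)$, omitting $t_0=0$ if $\kappa_0=0$. ∎

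**Lemma E.3.** *The moment estimates of Proposition 4.2 hold. Moreover, $\Pi\xi\approx0$ and $\Pi\xi^0\approx0$.*

*Proof.* We may assume $u\ne0$. Given the data, $\xi$ and $\xi^0$ are averages of $k$ centered i.i.d. terms.

For RF, the correlation of $u^\top v$ and $v^\top z$ is $c_z=u^\top z/(\|u\|\sqrt d)$, and $\mathbb Ec_z^2=1/d$. Decomposing $u^\top v$ along $v^\top z$ gives
$$\mathbb E_V\xi(z)^2=\frac{d\|u\|^2}{km_1^2}\big(\nu+O(c_z^2)\big).$$
Since $u^\top v$ is independent of $v^\top z^0$, we also have $\mathbb E_V\xi^0(z)^2=d\|u\|^2\tilde\nu/(km_1^2)$.

Next, $(u^\top v)^2=\tilde O(\|u\|^2/d)$ w.o.p. By Lemma C.1, $\mathbb E_v[\psi(Zv)\psi(Zv)^\top]=(m_2^2/d)\mathbf 1\mathbf 1^\top+O(1)$. As $\Pi$ has rank $d+1$,
$$\mathbb E_V\|\Pi\xi\|^2=\tilde O\Big(\frac{d\|u\|^2}k\Big(\frac Nd+d\Big)\Big)=o(N\rho^2).$$
The same argument, with $\Gamma_Y$, applies to $\xi^0$.

For NTK, $\mathbb E_V\xi(z)^2=\lambda(u^\top z)^2/k$, and $1/k=d/p$. Put $\Lambda=\sum_{l\ge1}m_{l+1}^2\Gamma^{\circ l}$. Using $\Pi\preceq\frac2N(\mathbf 1\mathbf 1^\top+d\,\Gamma)$, we obtain
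$$\mathbb E_V\|\Pi\xi\|^2\le\frac2{Nkm_1^2}\,(Zu)^\top(\Lambda+d\,\Gamma\circ\Lambda)(Zu).$$
By Lemma C.1, $\|\Lambda\|=O(N/d)$ and $d\,\Gamma\circ\Lambda=m_2^2\mathbf 1\mathbf 1^\top+O(d)$. Both $\mathbb E\|Zu\|^2$ and $\mathbb E(\mathbf 1^\top Zu)^2$ are at most $N\|u\|^2$. Hence $\mathbb E\|\Pi\xi\|^2=O((N/d+d)\|u\|^2/k)=o(N\rho^2)$. ∎

**Proof of Proposition 4.2.** By (D.2), (E.2) and Lemma E.2,
$$G-Kb\approx G^\perp-\xi-\nu b-Xt,$$
and each term on the right has second moment $O(N\rho^2)$. By (D.5) and Lemma E.3, $Q(G^\perp-\xi)\approx G^\perp-\xi$. Since $Qb=0$ and $QX=0$, (D.4) yields
$$a=b+K^{-1}(G-Kb)\approx b+\frac{G^\perp-\xi}\nu\approx\frac1\nu\Big(G^\perp+\frac{\lambda d}NZu-\xi\Big).\tag{E.3}$$

For the outputs, write $\hat G=JK^0b+JK^0K^{-1}(G-Kb)$. By (E.1), Lemma E.2 and $X^0\beta=0$,
$$JK^0b\approx\omega Jb+X^0t+J\xi^0.$$
Also, $Ab\approx\frac d{m_1^2N}X^0\beta=0$. Lemma E.1 therefore gives
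$$JK^0K^{-1}(G-Kb)\approx\frac\omega\nu J(G^\perp-\xi)-X^0t.$$
The terms $X^0t$ cancel, leaving $\hat G\approx J(\omega a+\xi^0)$.

The projections of $G^\perp$, $\xi$ and $\xi^0$ on $\mathbf 1$ are $\approx0$, by (D.5) and Lemma E.3. So is that of $(d/N)Zu$, since $\mathbb E(\mathbf 1^\top Zu)^2\le N\|u\|^2$. We can thus remove $J$:
$$\hat G\approx\omega a+\xi^0.\tag{E.4}$$
By exchangeability, the first coordinates of the outer terms in (E.3), and of the two sides of (E.4), agree up to $o_{L^2}(\rho)$. To conclude, $S_1=s_1a_1=(\nu+o(1))a_1$ w.o.p., by Lemma C.3. ∎

**Proof of the formula for $\mathcal R$ in Theorem 2.** The variables $g_1^\perp$ and $u^\top z_1$ are orthogonal in $L^2$. Both are orthogonal to $\xi(z_1)$, which is centered given the data. The expansion of $S_1$ gives $\mathbb ES_1^2=(1+o(1))\rho^2$. ∎

**Proof of Theorems 3 and 4.** On the coordinate task, $g_1^\perp=0$, $\|u\|=1$ and $u^\top z_1=g_1$. By Proposition 4.2,
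$$\frac\nu\omega\,g_1\hat g_1=\frac{\lambda d}N+T+o_{L^2}(\rho),\qquad T:=g_1\Big(\frac\nu\omega\xi^0(z_1)-\xi(z_1)\Big).$$
Given $z_1$, the variable $\sqrt{p/d}\,T$ is $k^{-1/2}$ times a sum of $k$ centered i.i.d. terms with bounded fourth moment. Note that $k\to\infty$ in both models.

For NTK, these terms have variance $\lambda$. For RF, they are copies of
$$\frac{g_1}{m_1}\Big(\frac\nu\omega\tilde\psi(v^\top z_1^0/\sqrt\alpha)-\psi(v^\top z_1)\Big)\sqrt d\,u^\top v.$$
The standard Gaussian $\sqrt d\,u^\top v$ has correlations $0$ and $\pm d^{-1/2}$ with the two arguments, whose mutual correlation is $\sqrt\alpha$. At these arguments, $\mathbb E\tilde\psi^2=\tilde\nu$, $\mathbb E\tilde\psi\psi=\omega$ and $\mathbb E\psi^2=\nu$. The variance therefore tends to $\lambda(\nu\tilde\nu-\omega^2)/\omega^2$.

Put $c=1$ for NTK and $c=\omega/\sqrt{\nu\tilde\nu-\omega^2}$ for RF. By the Berry–Esseen theorem, $cT/\sqrt{\lambda d/p}$ converges in law to $\zeta\sim\mathcal N(0,1)$.

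Every subsequence has a further subsequence along which
$$\frac1\rho\Big(\frac{\lambda d}N,\sqrt{\frac{\lambda d}p}\Big)\to(r_1,r_2),\qquad r_1^2+r_2^2=1.$$
Along it, $\nu g_1\hat g_1/(\omega\rho)$ converges in law to $r_1+r_2\zeta/c$, which has no atom at zero. Hence $\mathcal A\to\Psi(cr_1/r_2)$, with $\Psi(\infty)=1$. The quantity $\Psi(c\sqrt{\lambda dp}/N)$ has the same limit along that subsequence, which proves both theorems. ∎
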